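\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,fullpage,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\qed}{\hfill$\Box$}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\qed\medskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:~~}}{\qed\medskip}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\poly}{\mathrm{poly}}

\title{Conditional Linear Regression Is Hard in Sublogarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

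\begin{document}
\maketitle

\begin{abstract}
Conditional linear regression asks for a $k$-DNF condition on $n$ Boolean
attributes together with a linear rule that fits the data satisfying it. Juba
gave two algorithms for this task. One recovers nearly all of the optimal
segment, but requires constant sparsity. The other handles dense rules by
returning a single term, and loses a factor of $O(n^k)$ in both the size of the
segment and the squared error. We show that neither loss can be reduced to
$n^{k-\eta}$, even slightly outside the range of the first algorithm. If 3SAT
requires time $2^{\nu^{1-o(1)}}$ on formulas of size $\nu$, this holds when the
{\em total number} of real attributes is only $(\log n)^\theta$, for any
$\theta>0$. If $\mathsf{W[1]}$ has no randomized fixed-parameter algorithms, it
holds for any unbounded sparsity, even when the output may be dense. Under the
first assumption we also find that maximizing the number of satisfied equations
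among $N$ linear equations in $(\log N)^\theta$ unknowns is hard to approximate
within $N^{1-\eta}$.
\end{abstract}

\section{Introduction}
A linear rule that predicts poorly on a whole population may predict very well
on part of it. In {\em conditional linear regression}, introduced by
Juba~\cite{juba17}, each example has Boolean attributes $\vec x\in\{0,1\}^n$,
real attributes $\vec y\in\bbR^d$, and a target $z$. We are promised that some
rule $\langle\vec a^*,\vec y\rangle$ predicts $z$ well on a segment of
probability $\mu$ described by a $k$-DNF in $\vec x$, and we must find a
comparable segment and rule.

Juba's two algorithms lie at opposite extremes. The first, for the sup norm,
covers almost all of the mass $\mu$, in time whose exponent grows with the
sparsity $s$ of $\vec a^*$. The second works for any $d$ and also for the
squared error. It fits each of the $O(n^k)$ terms separately, and by the
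pigeonhole principle obtains mass $\Omega(\mu/n^k)$ and an $O(n^k)$ blow-up of
the error. Juba posed the improvement of this algorithm as a challenge. One
might hope at least for a trade-off, in which a model with few variables permits
a loss well below $n^k$. In applications the number of real predictors is often
tiny compared with the number of possible terms, so even a running time
exponential in $\poly(d)$ would be of interest.

\subsection{Our results}
We show that no such algorithm exists. Say that an algorithm {\em beats the
pigeonhole bound} if, for some constant $\eta>0$, it reduces either one of the
two losses to $n^{k-\eta}$, with only minimal demands on the other
(Definition~\ref{def:task}). Let $I=ndB/(\epsilon\mu)$, where $B$ bounds the
magnitudes of the data and $\epsilon$ is the target error. Throughout, $k\ge1$
is a constant and algorithms may be randomized. The size of a formula is its
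number of variables plus clauses.

\begin{hypothesis}\label{hyp}
For every $\zeta>0$, no randomized algorithm decides 3SAT on formulas of size
$\nu$ in time $2^{O(\nu^{1-\zeta})}$.
\end{hypothesis}

We do not use the Exponential Time Hypothesis. Hypothesis~\ref{hyp} is weaker
than its randomized form, and is of the kind recently adopted in its
place~\cite{bdf26,km26}.

\begin{theorem}[Low dimension]\label{thm:main}
Assume Hypothesis~\ref{hyp}. For every $k$ and $\eta>0$ there is a $\beta>0$ such
that, for every $\theta>0$, no algorithm running in time $I^{O(d^\beta)}$ beats
the pigeonhole bound by $n^\eta$ on instances with $d\le(\log n)^\theta$.
\end{theorem}

In particular, time $2^{\poly(d)}\poly(I)$ does not suffice. Juba's first
algorithm with $s=d$ takes time $I^{O(d)}$, so an exponent polynomial in $d$ is
enough to cover almost the whole segment, and is already needed to improve on a
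single term. If 3SAT requires time $2^{\nu/(\log\nu)^{O(1)}}$, the same proof
gives hardness in dimension $(\log\log n)^{O(1)}$. The proof also yields a
statement that does not mention conditions.

\begin{corollary}[Maximum feasible subsystem]\label{cor:fs}
Assume Hypothesis~\ref{hyp} and fix $\eta,\theta>0$. Consider systems of $N$
linear equations in $d\le(\log N)^\theta$ unknowns, with integer coefficients of
magnitude $\poly(N)$. No polynomial-time algorithm distinguishes systems in which
$N^{1-\eta}$ equations have a common integer solution from systems in which every
real vector satisfies at most $N^\eta$ equations to within $\pm1/2$.
\end{corollary}

The usual reductions from probabilistically checkable proofs cannot reach these
dimensions. Their tests compare some coordinates of a proof with guessed values,
and so define axis-parallel flats. A point lies on at most $2^d$ distinct such
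flats, so the most frequent flat is a $2^d$-approximation. We must instead store
many proof symbols in each coordinate, although a cheating solution may be any
real vector.

We read the regression vector as a table of moments of an integer point, whose
coordinates hold proof symbols as residues modulo many primes. A table that fits
many of our random equations must have constant rank, and so yields a constant
number of points over number fields of constant degree. Such points may have
denominators, which would destroy their residues. The key step excludes this: a
form that has more variables than its degree, and no nontrivial $p$-adic zero,
lets one guessed integer, much shorter than the proof, certify that the residues
of all coordinates exist.

A simpler version of the rank test shows that, when $d$ may be large, constant
sparsity is exactly the limit.

\begin{theorem}[Unbounded sparsity]\label{thm:sparse}
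Unless every problem in $\mathsf{W[1]}$ has a randomized fixed-parameter
algorithm, no algorithm running in time $\phi(s)\poly(I)$, for any function
$\phi$, beats the pigeonhole bound on instances in which $\vec a^*$ is
$s$-sparse. This holds even if the returned rule may be dense.
\end{theorem}

Since the output may be dense, this is not inherited from the hardness of
ordinary sparse regression: with $\mu=1$ the task would be easy.

\subsection{Related work}
For constant sparsity, Hainline et al.~\cite{hjlw19} recover nearly the whole
segment under the squared error, with a blow-up of $\tilde O(n^{k/2})$.
Theorems~\ref{thm:main} and~\ref{thm:sparse} show that neither of their
improvements extends to our settings. Calderon et al.~\cite{cjllr20} and Juba and
Liang~\cite{jl22} treat dense rules under assumptions on the distribution; our
results concern the original, distribution-free task. The hardness results
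in~\cite{juba17} concern richer classes of conditions, and sparse outputs.

The closest results to Corollary~\ref{cor:fs} give either a large gap or a small
dimension. Feige and Reichman~\cite{fr06} prove $N^{1-\eta}$-hardness with
polynomially many unknowns. Giannopoulos et al.~\cite{gkrw09} prove that the
exact problem is $\mathsf{W[1]}$-hard with respect to the dimension; see also
Chin et al.~\cite{ccn18} for robust fitting. We know of no earlier
polynomial-factor hardness in sublogarithmic dimension.

Several of our tools have precedents. Recovering a point from a moment matrix of
low rank is the flat extension argument of Curto and Fialkow~\cite{cf96}.
Guruswami, Ren, and Tang~\cite{grt26} use it to create a rank gap over finite
fields, and the first half of Lemma~\ref{lem:rank} is that argument over $\bbQ$.
Packing Boolean vectors into a few large numbers underlies the lower bounds of
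Williams~\cite{williams18}, Chen~\cite{chen18}, and Saha, Xu, and
Ye~\cite{sxy26} for pair problems in low dimension. There the candidate solutions
are listed in the input, and so are correctly encoded by construction. Defining
integrality by anisotropic forms goes back to Robinson~\cite{robinson49}, and
iterated norm forms appear in Lang~\cite{lang52}. Finally, the ratio of
completeness to soundness that we need is that of proofs with few amortized free
bits~\cite{bgs98}.

\section{Problem definition and background}
We use the following weak forms of the tasks in~\cite{juba17}. Write
$e(\vec a)=|\langle\vec a,\vec y\rangle-z|$.

\begin{definition}[Conditional linear regression with factor $\alpha$]
\label{def:task}
We are given $B$, parameters $\epsilon,\mu\in(0,1]$, and examples from a
distribution over $(\vec x,\vec y,z)$ with $\|\vec y\|_2,|z|\le B$. We are
promised a $k$-DNF $c^*$ with $\mu\le\Pr[c^*]\le2\mu$ and a vector $\vec a^*$
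with $\|\vec a^*\|_2\le B$. With probability $2/3$ we must output a rational
vector $\vec a'$ and a condition $c'$ as in one of the following tasks.
\begin{compactenum}
\item {\em Sup-norm coverage.} If $\Pr[e(\vec a^*)\le\epsilon\mid c^*]=1$, then
$\Pr[e(\vec a')\le\epsilon\mid c']\ge1/2$ and $\Pr[c']\ge\mu/\alpha$.
\item {\em Squared-error coverage.} If $\bbE[e(\vec a^*)^2\mid c^*]\le\epsilon$,
then $\bbE[e(\vec a')^2\mid c']\le\poly(B,d,n)\epsilon$ and
$\Pr[c']\ge\mu/\alpha$.
\item {\em Squared-error loss.} If $\bbE[e(\vec a^*)^2\mid c^*]\le\epsilon$, then
$c'$ is a $k$-DNF, $\Pr[c']>0$, and
$\bbE[e(\vec a')^2\mid c']\le\alpha\epsilon$.
\end{compactenum}
In the first two tasks $c'$ may have any representation. An algorithm {\em beats
the pigeonhole bound by $n^\eta$} if it solves one of the three tasks with
$\alpha=n^{k-\eta}$.
\end{definition}

Juba's single-term algorithm and its sup-norm variant solve all three tasks with
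$\alpha=O(n^k)$. Both of our lower bounds pass through the following object.

\begin{definition}[Gap reduction]\label{def:gap}
A {\em linear test} in dimension $d$ is a distribution over lists of affine forms
on $\bbR^d$ with integer coefficients. A vector {\em solves} a list if all the
forms vanish at it, and {\em passes} the list if all have absolute value at most
$1$. For a constant $L$, an {\em $L$-gap reduction} maps each instance of a
decision problem to an integer $H$, growing with the instance, and a linear test
in dimension $d\le H$. The sampling time, list lengths, and coefficients must be
at most $H^{O(1)}$, and:
\begin{compactenum}
\item for a yes-instance, some integer vector $\vec a^*$ with entries of
magnitude $H^{O(1)}$ solves the list with probability at least $H^{-6}$;
\item for a no-instance, every real vector passes with probability at most
$H^{-L}$.
\end{compactenum}
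\end{definition}

Say that $\vec a$ {\em fits} $(\vec y,z)$ if $e(\vec a)\le1/2$.

\begin{lemma}\label{lem:examples}
Given an $L$-gap reduction with $L\ge7$, in time $H^{O(1)}$ we can draw $N=H^L$
integer pairs $(\vec y,z)$ of magnitude $H^{O(1)}$ such that, with probability
$1-o(1)$, the following holds. For a yes-instance, $e(\vec a^*)=0$ on at least
$H^{L-6}/2$ pairs. For a no-instance, every real vector fits at most $H^2$ pairs.
\end{lemma}
\begin{proof}
To draw a pair, sample a list and sum its forms with independent uniform weights
from $[N]$. Write the sum as $\langle\vec a,\vec y\rangle-z$. The claim for
yes-instances is a Chernoff bound.

Consider a no-instance and a fixed $\vec a$. If some form exceeds $1$ in absolute
value at $\vec a$, then, given the other weights, at most one value of its weight
yields a pair that $\vec a$ fits. So $\vec a$ fits a random pair with probability
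at most $H^{-L}+1/N=2/N$.

The vectors fitting a given set of pairs form a polyhedron. If it is nonempty, a
minimal face is an affine subspace defined by at most $d$ tight
constraints~\cite[Chapter 8]{schrijver86}; take the point of least norm in that
subspace. It therefore suffices to consider $(2N+1)^d$ candidate points, each
determined by at most $d$ of the pairs and their signs. The other pairs are
independent of the candidate, so it fits $t$ or more of them with probability at
most $\binom Nt(2/N)^t\le2^t/t!$. Take $t=H^2-d$. Since $d\le H$, the union bound
gives $(2N+1)^d2^t/t!=o(1)$.
\end{proof}

\begin{theorem}[Linear tests reduce to conditional linear regression]
\label{thm:reduce}
Let $0<\eta\le1$, and let $L\ge9k/\eta$ be a multiple of $k$. A problem with an
$L$-gap reduction can be decided with bounded error in time $H^{O(1)}$, plus one
call to any algorithm that beats the pigeonhole bound by $n^\eta$. The call has
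$n\ge H$, $I=H^{O(1)}$, and the same $d$ and $\vec a^*$ as the reduction.
\end{theorem}
\begin{proof}
Put $b=H^{L/k}$ and $n=kb$, and draw $N=b^k$ pairs by Lemma~\ref{lem:examples}.
Split the Boolean attributes into $k$ blocks of size $b$, and attach to each pair
a different vector $\vec x$ having exactly one $1$ in each block. Each of these
{\em regular} examples is selected by its own term of $k$ positive literals. We
run the algorithm on a distribution described below, stopping it at its time
bound, and accept if $\vec a'$ fits more than $H^2$ regular examples.
No-instances are accepted with probability $o(1)$.

For a yes-instance, let $K=\lceil H^{L-6}/2\rceil$, and let $c^*$ be the
disjunction of the terms of $K$ examples on which $e(\vec a^*)=0$. Note that
$\alpha=n^{k-\eta}\le k^kH^{L-9}$, so $K/\alpha=\Omega(H^3)$.

For the coverage tasks, use the uniform distribution on the regular examples and
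$\mu=K/N$. In task 1 take $\epsilon=1/2$. In task 2 take $\epsilon$ so that the
guaranteed squared error is $1/8$, and apply Markov's inequality. In either case
$\vec a'$ fits at least half of the examples selected by $c'$, hence at least
$K/(2\alpha)>H^2$ examples.

For task 3, add the {\em special} example $(1^n,\vec0,1)$, on which every vector
has error $1$, and use the uniform distribution on all $N+1$ examples. The
special example satisfies $c^*$, so the promise holds with $\mu=(K+1)/(N+1)$ and
$\epsilon=1/(K+1)$. Suppose that $\vec a'$ fits at most $H^2$ examples, and take a
term of $c'$ that some example satisfies. If the term has no negated literal, it
selects the special example. Otherwise it selects a regular example and has no
positive literal in some block. Moving the $1$ within that block shows that it
selects at least $b-k>H^2$ examples. Either way $c'$ selects an example that
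$\vec a'$ does not fit, so
\[
\bbE[e(\vec a')^2\mid c']\ge\frac1{4(H^2+1)}.
\]
This contradicts $\alpha\epsilon=O(H^{-3})$.
\end{proof}

Our only tool from the theory of probabilistically checkable proofs is the next
theorem. A {\em label cover} instance is a bipartite graph with a map
$\pi_e:\Sigma\to\Sigma'$ on each edge $e$. Its value is the largest fraction of
edges on which a labeling of the vertices can have $\pi_e$ send the left label to
the right label.

\begin{theorem}[Bafna, Minzer, and Vyas {\cite[Theorem 1.2]{bmv25}}]
\label{thm:bmv}
For every $\delta>0$ there are a constant $C_0$ and a polynomial-time map from
3CNF formulas of size $\nu$ to label cover instances of size at most
$\nu(\log\nu)^{C_0}$, over alphabets of constant size. The value is $1$ if the
formula is satisfiable and at most $\delta$ otherwise.
\end{theorem}

\section{A lower bound in sublogarithmic dimension}
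The full form of Theorem~\ref{thm:main} is an unconditional speed-up for 3SAT.

\begin{theorem}[Full statement of Theorem~\ref{thm:main}]\label{thm:full}
For every $k$ and $\eta>0$ there are constants $C\ge1$ and $\beta>0$ with the
following property. Let $\Delta$ be nondecreasing, and suppose that an algorithm
beats the pigeonhole bound by $n^\eta$ in time $I^{O(d^\beta)}$ whenever
$d\le\Delta(n)$. Then, given any integer $2\le m\le\sqrt\nu$ with
$m^C\le\Delta(2^{\sqrt\nu})$, we can decide 3SAT on formulas of size $\nu$ in
randomized time $2^{O(\nu(\log\nu)^Cm^{-\beta})}$.
\end{theorem}

Throughout this section we fix a constant $L$ and a prime $\ell>L$, and put
$D=L+\ell$.

\subsection{Tables of low rank}
The first lemma says that a functional of low rank cannot nearly annihilate an
unsolvable system. The bound is independent of the number of variables, which
will keep all of our data polynomially bounded.

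\begin{lemma}\label{lem:rank}
For every constant $r$ there is a constant $C_1$ such that the following holds
for all $H\ge2$. Let $\calE$ and $\calS$ be sets of integer polynomials in
variables $W_1,W_2,\ldots$, each with at most $r$ monomials and coefficients of
magnitude at most $H$. Suppose that
\begin{compactenum}
\item the members of $\calE$ have degree at most $\ell$ and no common zero over
$\overline\bbQ$;
\item the members of $\calS$ are nonzero and have degree at most $D$, and every
set of $L+1$ monomials of degree at most $D$ contains the support of one of them.
\end{compactenum}
Let $\calH$ be the set of products $gh$, where $g$ is a monomial of degree at
most $D$ and $h\in\calE\cup\calS$. Then every real linear functional $\lambda$ on
polynomials of degree at most $2D$ satisfies
$|\lambda(1)|\le H^{C_1}\max_{p\in\calH}|\lambda(p)|$.
\end{lemma}
\begin{proof}
We show that $1$ is a rational combination of $\calH$, and then shorten the
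combination.

\paragraph{Existence of a combination.}
If there is none, some rational functional $\Lambda$ vanishes on $\calH$ and has
$\Lambda(1)=1$. Let $R_j$ be the space of rational polynomials of degree at most
$j$, and put $\langle p,q\rangle=\Lambda(pq)$ on $R_D$. By condition 2, any $L+1$
columns of the matrix of this form are dependent, so its rank is at most $L$. Its
ranks on $R_\ell,\ldots,R_D$ are $L+1$ nondecreasing integers between $1$ and
$L$. Hence the ranks on $R_j$ and $R_{j+1}$ agree for some $\ell\le j<D$.

Let $U$ be the quotient of $R_{j+1}$ by the radical of the form on $R_{j+1}$.
Then $U\ne0$, the form on $U$ is nondegenerate, and $R_j$ maps onto $U$. Define
$T_i[p]=[W_ip]$ for $p\in R_j$. This is well defined and self-adjoint, because
$\langle W_ip,q\rangle=\langle p,W_iq\rangle$ for $p,q\in R_j$. The operators
commute, because
\[
\langle T_iT_{i'}[p],[q]\rangle=\langle T_{i'}[p],T_i[q]\rangle
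=\Lambda(W_iW_{i'}pq)
\]
is symmetric in $i$ and $i'$. By induction on the degree, $p(T)[1]=[p]$ for
$p\in R_{j+1}$. Each $h\in\calE$ lies in the radical, so
$h(T)[p]=p(T)h(T)[1]=0$ for all $p$. The eigenvalues of a common eigenvector of
the $T_i$ over $\overline\bbQ$ thus form a common zero of $\calE$, a
contradiction.

\paragraph{Shortening the combination.}
Let $J$ be a maximal set of monomials of degree at most $D$ containing the
support of no member of $\calS$. Then $|J|\le L$. For each other monomial $g$ of
degree at most $D$, some $h_g\in\calS$ is supported on $J\cup\{g\}$ and has a
nonzero coefficient on $g$. Let $V_0$ be spanned by $1$ and the products of two
members of $J$, so that $\dim V_0\le L^2+1$.

Write a monomial of degree at most $2D$ as $gg'$, with both factors of degree at
most $D$. If $g\notin J$, subtracting a multiple of $g'h_g$ leaves a combination
of the monomials $\iota g'$ with $\iota\in J$. If $g'\notin J$, subtracting
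multiples of the $\iota h_{g'}$ then leaves an element of $V_0$. So there is a
linear map $\pi:R_{2D}\to V_0$ with $\pi(1)=1$ that changes each monomial by a
combination of at most $L+1$ members of $\calH$.

Applying $\pi$ to the combination found above shows that $1$ is in the span of
$\pi(\calH)$, and hence in the span of $L^2+1$ elements of $\pi(\calH)$. Each of
these is a combination of at most $1+r(L+1)$ members of $\calH$. Thus $1$ is a
combination of $t=O(1)$ linearly independent members of $\calH$. By Cramer's
rule its coefficients are ratios of integer determinants, and have magnitude at
most $t!\,H^t$. Now apply $\lambda$.
\end{proof}

\subsection{Certifying integrality}
Let $P$ be a product of distinct primes. By the Chinese Remainder Theorem there
is a monic polynomial $\chi$ of degree $\ell$, with coefficients in $[0,P)$, that
is irreducible modulo each of them. Let $M$ be its companion matrix, and define
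\[
\calN(T_1,\ldots,T_\ell)=\det\Big(\sum_iT_iM^{i-1}\Big),\qquad
\Phi(T,T')=\calN(T)+P\,\calN(T').
\]
The form $\Phi$ has degree $\ell$, but $2\ell$ variables. Its coefficients are
integers of magnitude $P^{O(1)}$.

\begin{lemma}\label{lem:integral}
Let $p$ be a prime factor of $P$, and let $v$ be a valuation with $v(p)=1$ on a
number field of degree at most $L$. If $t,t'$ are $\ell$-tuples from the field
and $v(\Phi(t,t'))\ge0$, then all their entries have nonnegative valuation.
\end{lemma}
\begin{proof}
The residue field $\bbF$ has degree at most $L$ over $\bbF_p$. This degree is
coprime to $\ell$, so $\chi$ remains irreducible over $\bbF$. Over $\bbF$, then,
$\calN$ is the norm form of a field extension, and vanishes only at $0$. Scaling
$t$ by an entry of least valuation gives $v(\calN(t))=\ell\omega$, where
$\omega=\min_iv(t_i)$. Define $\omega'$ likewise for $t'$.

The finite values of $v$ lie in $\frac1e\mathbb Z$ for some $e\le L$. If
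$\ell\omega=1+\ell\omega'$ with both sides finite, then $\ell$ divides $e$, which
is impossible. Hence $v(\Phi(t,t'))=\min(\ell\omega,1+\ell\omega')$. If this is
nonnegative, then $\omega\ge0$ and $\omega'\ge-1/\ell>-1/e$, so $\omega'\ge0$.
\end{proof}

\subsection{Packing a proof into few coordinates}
Fix an alphabet $\Sigma$ of constant size. A {\em rectangle} in
$\Sigma^{m\times w}$ is a product set $R=\prod_{i,j}R_{ij}$ with
$R_{ij}\subseteq\Sigma$. The next theorem simulates any random rectangle by a
linear test whose dimension does not depend on $w$.

\begin{theorem}[Packing]\label{thm:pack}
Let $\beta_0=1/\log_2(2\ell)$. For all $w\ge m\ge2$ there is an integer $H$ with
\[
w\le\log_2H=O(m^{1-\beta_0}w\log w)
\]
such that every distribution over rectangles $R\subseteq\Sigma^{m\times w}$ has
an associated linear test, in dimension $d\le\min(H,m^{O(1)})$, with the following
properties.
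\begin{compactenum}
\item If some $\psi$ has $\Pr[\psi\in R]\ge\rho$, then some integer vector with
entries of magnitude $H^{O(1)}$ solves the test with probability at least
$\rho H^{-4}$.
\item If every $\psi$ has $\Pr[\psi\in R]\le\rho$, then every real vector passes
with probability at most $L\rho+H^{-(L+1)}$.
\end{compactenum}
The list lengths, the coefficients, and the time to produce a list from $R$ are
at most $H^{O(1)}$. The implied constants depend only on $L$, $\ell$, and
$\Sigma$.
\end{theorem}
\begin{proof}
Put $q=m|\Sigma|$. Let $p_1,\ldots,p_w$ be the first $w$ primes exceeding $q$,
and let $P$ be their product, so that $w\le\log_2P=O(w\log w)$. We can find
$\chi$, and hence $\Phi$, by exhaustive search modulo each prime.

\paragraph{The equations.}
There is a variable $Y_{i,\sigma}$ for each $i\in[m]$ and $\sigma\in\Sigma$; we
also number these $Y_1,\ldots,Y_q$. Take a complete $2\ell$-ary tree of the least
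height $\tau\ge1$ that has at least $q$ leaves. Then
$\ell^\tau=O(m^{1-\beta_0})$. Give $q$ of the leaves variables $Z_1,\ldots,Z_q$,
set the other leaves to $0$, and give each internal node $\xi$ a variable
$Z_\xi$. We write $X$ for the collection of all these $O(m)$ variables. There are
also auxiliary variables $S_1,\ldots,S_q$, and we put $S_0=0$.

Given $R$, choose $r_{i,\sigma}\in[0,P)$ congruent modulo each $p_j$ to $1$ if
$\sigma\notin R_{ij}$, and to $0$ otherwise. Given also two integers $u,u'$, let
$\calE$ consist of the polynomials
\begin{align*}
&\textstyle\sum_\sigma Y_{i,\sigma}-1\quad(i\in[m]),
&&Y_t^2-Y_t-PZ_t\quad(t\in[q]),\\
&Z_\xi-\Phi(\text{children of }\xi)\quad(\xi\text{ internal}),
&&Z_{\rm root}-u,\\
&S_t-S_{t-1}-r_tY_t\quad(t\in[q]),
&&S_q-Pu'.
\end{align*}
Each has degree at most $\ell$ and $O(1)$ monomials.

Every $\psi\in\Sigma^{m\times w}$ has an {\em honest encoding} by integers. Take
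$Y_{i,\sigma}$ congruent modulo each $p_j$ to $1$ if $\psi_{ij}=\sigma$, and to
$0$ otherwise. For each $i$, choose all but one of these in $[0,P)$, and the last
so that their sum is $1$. The equations then determine integer values for the
$Z$'s and $S$'s. The values at the leaves are $P^{O(1)}$, and each level of the
tree raises the bound to the power $\ell$ and multiplies it by $P^{O(1)}$. So, for
a large enough constant $C_2$, the number $F=P^{C_2\ell^\tau}$ bounds the
magnitudes of all honest values. We take $C_2$ large enough that $F$ also bounds
$qP$, the coefficients of $\Phi$, and the number of monomials in $(X,S)$ of degree
at most $2D$. Put $H=3F^{D+1}$.

\paragraph{The test.}
The coordinates of $\vec a$ are indexed by the monomials in $X$ of degree at most
$2D$. Thus $\vec a$ is a linear functional $\lambda$ on polynomials in $X$ of
that degree. Given $R$, extend $\lambda$ to polynomials in $(X,S)$ by
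substituting $\sum_{t'\le t}r_{t'}Y_{t'}$ for $S_t$.

Sample $R$, and uniform integers $u,u'\in[-F,F]$. Sample two polynomials $f',f''$
in $(X,S)$ of degree at most $D$, with all coefficients independent and uniform
in $[H]$, and put $f=f'-f''$. Let $A=2H^{C_1+1}+2$, where $C_1$ is an integer as
in Lemma~\ref{lem:rank}, for an $r\ge L+1$ that bounds the numbers of monomials
in $\calE$. The list consists of
\[
\lambda(1)-A\qquad\text{and}\qquad\lambda(gh),
\]
for all monomials $g$ in $X$ of degree at most $D$ and all $h\in\calE\cup\{f\}$.
The stated bounds on $H$, the dimension, the coefficients, and the time follow
from the construction.

\paragraph{Completeness.}
Let $x$ be the honest values of $X$ for $\psi$, and let $\lambda(p)=A\,p(x)$. If
$\psi\in R$, then $\sum_tr_tY_t$ is divisible by every $p_j$ at $x$. So some
choice of $(u,u')$, which has probability at least $H^{-2}$, makes all of $\calE$
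vanish. At the honest point, $f'$ takes an integer value of magnitude at most
$F\cdot H\cdot F^D=H^2/3$. It therefore has at most $H^2$ possible values, and
agrees with the independent copy $f''$ with probability at least $H^{-2}$. When
all these events occur, every form vanishes.

\paragraph{Soundness part 1: Finding relations.}
Fix any real $\vec a$. Call a triple $(R,u,u')$ {\em live} if, given this triple,
$\vec a$ passes with probability greater than $H^{-(L+1)}$. It suffices to show
that the triple is live with probability at most $L\rho$.

A {\em relation} is a nonzero integer polynomial $h$ in $(X,S)$ of degree at most
$D$, with at most $L+1$ monomials and coefficients of magnitude at most $H$, such
that $|\lambda(gh)|\le2$ for all monomials $g$ in $X$ of degree at most $D$. Let
$\calS$ be the set of relations. Let $\calS_0$ consist of those that involve only
$X$ and have degree at most $L$. Note that $\calS_0$ depends only on $\vec a$, and
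not on the triple.

Suppose the triple is live, and take any $L+1$ monomials in $(X,S)$ of degree at
most $D$. By averaging, we can fix $f''$ and the other coefficients of $f'$ so
that $\vec a$ still passes with probability greater than $H^{-(L+1)}$. Then two
different choices of the remaining coefficients pass, and their difference is a
relation supported on the given monomials. So $\calS$ satisfies condition 2 of
Lemma~\ref{lem:rank}.

\paragraph{Soundness part 2: A short list of points.}
Assume that some triple is live, as otherwise we are done. Let $V$ be the set of
common zeros of $\calS_0$ over $\overline\bbQ$. We claim that $|V|\le L$.
Polynomials of degree at most $L$ interpolate arbitrary values on any $L+1$
points. So if $V$ had $L+1$ points, some $L+1$ monomials in $X$ of degree at most
$L$ would be linearly independent as functions on $V$. But these monomials
support a member of $\calS_0$, a contradiction. Since $V$ is stable under Galois
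conjugation, the coordinates of each $x\in V$ generate a number field $\bbQ(x)$
of degree at most $L$.

Now fix a live triple. The forms that do not involve $f$ must pass, so
$|\lambda(1)|\ge A-1$, and $|\lambda(gh)|\le2$ for all $h\in\calE\cup\calS$ and
all monomials $g$ in $X$ of degree at most $D$. A monomial in $(X,S)$ of degree
at most $D$ expands into monomials in $X$ whose coefficients have absolute values
summing to at most $(qP)^D\le H$. So $|\lambda(gh)|\le2H$ for these monomials $g$
too. All coefficients in $\calE$ have magnitude at most $F^2\le H$, and
$A-1>H^{C_1}\cdot2H$. Lemma~\ref{lem:rank}, applied to $\calE\cup\calS_0$ and
$\calS$, therefore shows that $\calE\cup\calS_0$ has a common zero. Its $X$-part
is a point of $V$.

\paragraph{Soundness part 3: Decoding.}
For each $x\in V$ and $j\in[w]$, fix a valuation $v_j$ on $\bbQ(x)$ with
$v_j(p_j)=1$. Let $y_{i,\sigma}$ be the value of $Y_{i,\sigma}$ at $x$. Define
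$\psi^x_{ij}$ to be the unique $\sigma$ with $v_j(y_{i,\sigma}-1)>0$ if there is
exactly one, and to be an arbitrary symbol otherwise. This gives at most $L$
arrays $\psi^x$, chosen independently of the triple.

Suppose $x\in V$ extends to a zero of $\calE$, and fix $j$. The value at the root
is the integer $u$. Applying Lemma~\ref{lem:integral} down the tree shows that
the values at all leaves are $v_j$-integral. Hence $v_j(y_t^2-y_t)\ge1$, so each
$y_t$ is $v_j$-integral with residue $0$ or $1$. For each $i$ we have
$\sum_\sigma y_{i,\sigma}=1$ and $p_j>|\Sigma|$, so exactly one of these residues
is $1$, namely that of $y_{i,\psi^x_{ij}}$. Reducing the equation
$\sum r_{i,\sigma}y_{i,\sigma}=Pu'$ now shows that $p_j$ divides the number of
indices $i$ with $\psi^x_{ij}\notin R_{ij}$. As $p_j>m$, this number is $0$.

Thus, whenever the triple is live, $R$ contains one of at most $L$ fixed arrays.
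This has probability at most $L\rho$.
\end{proof}

\subsection{Completing the reduction}
\begin{proofof}{Theorem~\ref{thm:full}}
We may assume $\eta\le1$. Choose $L$ as in Theorem~\ref{thm:reduce}, and apply
Theorem~\ref{thm:bmv} with $\delta=2^{-(L+2)}/\binom{L+2}2$. Put
$w=\lceil\nu(\log\nu)^{C_0}/m\rceil\ge\sqrt\nu\ge m$, and arrange the left
vertices, with padding, in an $m\times w$ array.

Consider the following random rectangle. Choose a right vertex with probability
proportional to its degree, $L+2$ independent uniform edges at that vertex, and a
uniform subset $\Omega\subseteq\Sigma'$. Require that each chosen edge maps its
left label into $\Omega$.

If the value is $1$, an optimal left labeling lies in the rectangle with
probability $1/2$. Suppose the value is at most $\delta$, and fix a left
labeling. Two of the chosen edges give the same image with probability at most
$\delta$, since otherwise labeling each right vertex by the image along a random
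edge would achieve value greater than $\delta$. When all the images are distinct,
they lie in $\Omega$ with probability $2^{-(L+2)}$. So the labeling lies in the
rectangle with probability at most $2^{-(L+2)}+\binom{L+2}2\delta=2^{-(L+1)}$.

Take $H$ from Theorem~\ref{thm:pack}, and let $R$ be the intersection of
$\lceil\log_2H\rceil$ independent such rectangles. This is again a rectangle, and
the two probabilities become at least $1/(2H)$ and at most $H^{-(L+1)}$. The
associated linear test is solved with probability at least $H^{-5}/2\ge H^{-6}$
if the formula is satisfiable. Otherwise every vector passes with probability at
most $(L+1)H^{-(L+1)}\le H^{-L}$. We thus have an $L$-gap reduction with
\begin{equation}\label{eq:params}
d\le m^C,\qquad \sqrt\nu\le\log_2H=O\big(\nu(\log\nu)^Cm^{-\beta_0}\big),
\end{equation}
for a suitable constant $C\ge1$.

Now apply Theorem~\ref{thm:reduce}. The call has $n\ge2^{\sqrt\nu}$, so
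$d\le\Delta(n)$. With $\beta=\beta_0/(2C)$, the total time is
$H^{O(d^\beta)}\le H^{O(m^{\beta_0/2})}$, which is within the claimed bound.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main} and Corollary~\ref{cor:fs}}
We may assume $\theta\le1$. Take $m=\lfloor\nu^{\theta/(2C)}\rfloor$ and
$\Delta(n)=(\log_2n)^\theta$ in Theorem~\ref{thm:full}. The resulting running
time is $2^{O(\nu^{1-\zeta})}$ for any $\zeta<\theta\beta/(2C)$, contrary to
Hypothesis~\ref{hyp}.

For the corollary, use the gap reduction~(\ref{eq:params}) with $L\ge7/\eta$
(assuming $\eta\le1$) and the same choice of $m$, and apply
Lemma~\ref{lem:examples}. Then $d\le(\log_2N)^\theta$, while
$H^{L-6}/2\ge N^{1-\eta}$ and $H^2\le N^\eta$. A polynomial-time algorithm would
decide the formula in time $H^{O(1)}$, again contrary to Hypothesis~\ref{hyp}.
\end{proofof}

Similarly, suppose that for some constant $\kappa$, 3SAT has no randomized
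algorithm running in time $2^{O(\nu/(\log\nu)^\kappa)}$. Taking
$m=\lceil(\log\nu)^{(C+\kappa)/\beta}\rceil$ in Theorem~\ref{thm:full} gives the
lower bound in dimension $(\log\log n)^{C'}$, for any $C'>C(C+\kappa)/\beta$.

\section{A lower bound for unbounded sparsity}
When the dimension may be large no packing is needed, and the rank argument
becomes elementary. We reduce from {\em Perfect Code}: given a graph on $\nu$
vertices and a parameter $t$, is there a set of $t$ vertices meeting each closed
neighborhood exactly once? This problem is $\mathsf{W[1]}$-hard~\cite{df95}. It
asks for a zero $x\in\{0,1\}^\nu$ of a set $\calE$ of affine polynomials, one of
which is $\sum_iX_i-t$. In each of them the variables have coefficients $0$ or
$1$, and the constant term is an integer.

\medskip
\begin{proofof}{Theorem~\ref{thm:sparse}}
For every constant $L$ we give an $L$-gap reduction with $H=(2\nu+1)^{2L}$, in
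which $\vec a^*$ is $2^t$-sparse. By Theorem~\ref{thm:reduce}, an algorithm as in
the statement would then decide Perfect Code in time $\phi(2^t)\poly(\nu)$.

Index the coordinates of $\vec a$ by the multilinear monomials of degree at most
$2L$, so that $d\le H$. View $\vec a$ as a functional $\lambda$ on the functions
$\{0,1\}^\nu\to\bbR$ of that degree. Let $\calC$ be the set of satisfiable
conjunctions of at most $L$ literals, viewed as $0/1$-valued functions, and note
that $|\calC|\le H$. Sample $f'=\sum_{g\in\calC}f'_g\,g$ with independent uniform
coefficients from $[H]$, and an independent copy $f''$. Put $f=f'-f''$ and
$A=4(2\nu)^L+1$. The list consists of $\lambda(1)-A$ and the forms $\lambda(gh)$
for $g\in\calC$ and $h\in\calE\cup\{f\}$.

\paragraph{Completeness.}
For a solution $x$, put $\lambda(p)=A\,p(x)$. At most $2^t$ monomials are nonzero
at $x$, so this vector is $2^t$-sparse. It solves the list whenever
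$f'(x)=f''(x)$. Since $f'(x)\in[H^2]$, this has probability at least $H^{-2}$.

\paragraph{Soundness.}
Suppose there is no solution. We may assume that $\lambda$ passes the forms not
involving $f$. Starting from $g_0=1$, we construct conjunctions $g_i$ of $i$
literals with $|\lambda(g_i)|\ge4(2\nu)^{L-i}$.

Given $g_i$ with $i<L$, put $\tilde x_j=\lambda(g_iX_j)/\lambda(g_i)$. Each
$h\in\calE$ has $|h(\tilde x)|=|\lambda(g_ih)/\lambda(g_i)|\le1/4$. If every
$\tilde x_j$ were within $1/(2\nu)$ of $\{0,1\}$, rounding would give a Boolean
point at which each $h$ is an integer of magnitude at most $3/4$, and hence a
solution. So for some $j$, both $|\tilde x_j|$ and $|1-\tilde x_j|$ exceed
$1/(2\nu)$. Put $g_{i+1}=g_iX_j$ and $h_{i+1}=g_i(1-X_j)$. Then
$|\lambda(g_{i+1})|$ and $|\lambda(h_{i+1})|$ are both at least
$4(2\nu)^{L-i-1}$.

The conjunctions $h_1,\ldots,h_L$ are pairwise disjoint, and
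$|\lambda(h_i)|\ge4$. Fix all the randomness except the coefficients $f'_{h_i}$.
Then $\lambda(h_if)$ equals $f'_{h_i}\lambda(h_i)$ plus a constant, so it lies in
$[-1,1]$ for at most one value of $f'_{h_i}$. Hence $\lambda$ passes with
probability at most $H^{-L}$.
\end{proofof}

\section{Challenge: arbitrarily slowly growing dimension}
Theorem~\ref{thm:sparse} applies to every unbounded sparsity, but
Theorem~\ref{thm:main} does not apply to every unbounded dimension. Our reduction
loses polylogarithmic factors, both in the label cover instance and in the sizes
of the primes, and so stops at dimension $(\log\log n)^{O(1)}$. We do not know
whether the pigeonhole bound can be beaten in time $\phi(d)\poly(I)$ for some
rapidly growing $\phi$. A lower bound based on $\mathsf{W[1]}$ seems to need a
different encoding, since ours can only store a proof of length
$\poly(d)\log n$.

There is also a gap in the exponent. The table of moments makes $d$ a large power
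of the number of packed coordinates, so our $\beta$ is small and depends on
$\eta/k$, whereas the upper bound is $I^{O(d)}$. It would be interesting to know
whether any polynomial improvement over a single term already requires time
$I^{d^{1-o(1)}}$ in sublogarithmic dimension.

\end{document}
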